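# Sharp Worst-Case Rates for the Model Information Needed in Static State-Feedback Design for Fully-Actuated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear quadratic control design for networks of discrete-time linear subsystems with private models. Each subsystem may disclose only $m$ real numbers, which must depend continuously on what it knows. Controllers are static and linear, and each subsystem broadcasts one locally designed measurement vector per sample. For fully-actuated networks with $\underline\sigma(B)\ge\sinh\theta$ and at most $k$ interface states per subsystem, we prove that the best worst-case competitive ratio is
$$1+\exp\big(-8\theta\sqrt m/k+O(\ln(2+m/k^2))\big),$$
where the implied constant depends only on $\theta$. The number, orders and gains of the subsystems are unrestricted. The deadbeat ratio can be improved on all such networks if and only if $m\ge k(k+1)/2$. If only raw states may be broadcast and the orders are bounded by a sufficiently large $n$, the leading exponent becomes $-4\theta m/(kn)$. Finally, we extend the square-root law to under-actuated networks with bounded data whose optimal closed loops, for the network and for each isolated subsystem, decay at rate $e^{-\theta}$. For that class we also determine the number of bits needed, to leading order.

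## 1 Introduction

Power grids, supply chains and process plants are assembled from subsystems that have different owners. A subsystem may have thousands of states and yet touch the rest of the network through a few tie lines or pipes. Its owner benefits from a well-designed network controller, but may be unwilling to hand over a model. This paper asks how much of the model has to be disclosed.

Langbort and Delvenne [1] proposed to judge a design method by its competitive ratio, the worst-case ratio of the cost it achieves to the optimal cost. Farokhi, Langbort and Johansson [2] developed this idea for fully-actuated networks with $\underline\sigma(B)\ge\epsilon$. They showed that the deadbeat strategy, which needs no disclosure, has ratio $1+1/\epsilon^2$, and they gave graph conditions under which this ratio cannot be improved. They also called for a characterization of the trade-off between performance and exchanged model information. In their framework, and in its extension to disturbances [3], a designer sees either all of another subsystem's model or none of it. Those results locate a barrier, but they do not say how performance improves as more is disclosed.

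The closest work on counting disclosed numbers is that of Tanaka and Langbort [4]. They proved that, for certain splits of the model, exactly optimal design has maximal real-number communication complexity, and that suboptimal design can use less. Adaptive controllers attain ratio one from local models [5], but for a long-run average cost that ignores transients. Spatial decay results [6, 7] bound how far state measurements must travel. Low-rank properties of Riccati solutions [8] show that a controller can be compressed once the whole model is known. To our knowledge, matching upper and lower bounds on the disclosure needed for a prescribed competitive ratio have not been available.

We give such bounds for static linear controllers in which each subsystem broadcasts a linear function of its local measurements once per sample. The cost has identity weights. The design protocol may be interactive, and real messages must be continuous. All statements concern the worst case over networks with at most $k$ interface states per subsystem. Write $\epsilon=\sinh\theta$.

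1. For fully-actuated networks, fewer than $k(k+1)/2$ numbers per subsystem give no improvement over the deadbeat ratio, and $k(k+1)/2$ numbers give a strict improvement (Theorem 3.2).
2. For the same networks, ratio $1+\delta$ requires, and is attained with,
$$m=(1+o(1))\,\frac{k^2}{64\,\theta^2}\,\ln^2\frac1\delta\qquad(\delta\to0)$$
numbers per subsystem, however large the subsystems and their gains are (Theorem 4.4).
3. Suppose that raw states must be broadcast, as in [2], and that the subsystems have order at most $n$, with $n\ge k(4+m/(kn))^2$. Then the excess ratio has leading exponent $-4\theta m/(kn)$ (Theorem 4.8).
4. The second result persists without full actuation if the data and the number of interfaces containing any one state are bounded, and the optimal closed loops of the network and of each isolated subsystem decay at rate $e^{-\theta}$. In this class, provided its bound is not too small, $(1+o(1))\,k^2\ln^3(1/\delta)/(384\,\theta^2\ln2)$ bits are necessary and sufficient, with no continuity assumption (Theorem 5.3).

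For comparison, an exponentially stable impulse response can be described to accuracy $\delta$ with order $\ln^2(1/\delta)$ bits [9, 10]. Control design needs one more power of the logarithm, because a subsystem must describe a kernel in two time variables. The upper bounds truncate this kernel along antidiagonals. For the lower bounds, we construct time-invariant subsystems in which the kernel's coefficients vary independently, each at the largest possible scale.

The proofs borrow several classical tools: elimination of interior variables [11], decay of inverses of banded operators [12], the displacement operator [13], and the use of the Borsuk–Ulam theorem against continuous encodings [14].

Section 2 formulates the problem. Section 3 finds the threshold for beating the deadbeat strategy, and Section 4 determines the trade-off beyond it. Section 5 treats under-actuated subsystems, and Section 6 concludes.

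### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and $\ell^2$ norms, $|v|_M^2=v^TMv$, and $\underline\sigma$ for the smallest singular value. Throughout,
$$\epsilon=\sinh\theta>0,\qquad a=\cosh\theta=\sqrt{1+\epsilon^2}.$$
The positive constants $C$ and $c$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $\theta$.

An operator $Q$ on square-summable vector sequences indexed by $t\ge1$ has blocks $Q(s,t)$. Constant matrices act sample by sample. We call $Q$ *tridiagonal Toeplitz* if $Q(s,t)$ depends only on $s-t$ and vanishes for $|s-t|>1$. We say that $Q$ *decays with constant $c_0$* if $\|Q(s,t)\|\le c_0e^{-\theta|s-t|}$. The *displacement* of $Q$ is
$$\nabla Q(s,t)=Q(s,t)-Q(s-1,t-1),$$
where blocks with a zero index are zero. It determines $Q$ through
$$Q(s,t)=\sum_{j=0}^{\min(s,t)-1}\nabla Q(s-j,t-j).\tag{1}$$

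## 2 Control Design with Limited Model Disclosure

We begin with an example and then define the general problem.

### 2.1 Illustrative Example

Let subsystem 1 have two scalar states $\xi$ and $p$, and let it feed a subsystem 2 of arbitrary order:
$$\xi^+=u_\xi,\qquad p^+=\xi+u_p,\qquad x_2^+=A_{22}x_2+Ep+u_2 .$$
Designer 1 does not know $A_{22}$ or $E$. Since $E$ may be huge, this designer has to drive $p$ to zero at once, which can cost twice the optimum. Suppose now that subsystem 2 discloses the single number $E^T(I+A_{22}A_{22}^T/2)^{-1}E$ and that subsystem 1 also discloses one number. The method of Section 3 then guarantees ratio $9/8$.

### 2.2 Plant Model

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0,\qquad B=\operatorname{diag}(B_1,\dots,B_q).$$
Subsystem $i$ owns the states $x_i$, whose indices form the set $\mathcal I_i$. Its private *model* consists of $B_i$ and the block row $[A]_i$. The nonzero columns of $[A]_i$ lie in $\mathcal I_i\cup\mathcal N_i$, where $\mathcal N_i$ is a set of indices owned by other subsystems. The sets $\mathcal I_i$ and $\mathcal N_i$ are public and form the *architecture*.

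The states indexed by $\mathcal N=\bigcup_i\mathcal N_i$ form the boundary vector $p$. The other states of subsystem $i$ form its interior vector $\xi_i$. The *interface* of subsystem $i$ is the subvector $p_i=S_ip$ indexed by $\mathcal N_i\cup(\mathcal N\cap\mathcal I_i)$. It consists of the foreign states that act on subsystem $i$ and its own states that act on others. The *width* of the architecture is $\max_i\dim p_i$.

**Assumption 2.1.** In Sections 2–4, each $B_i$ is square and $\underline\sigma(B_i)\ge\epsilon$. No bound is placed on $A$.

### 2.3 Controller Model

Subcontroller $i$ measures $(\xi_i,p_i)$, broadcasts a vector $z_i$ of any dimension, and applies $u_i$, where
$$z_i=H_i\begin{bmatrix}\xi_i\\p_i\end{bmatrix},\qquad u_i=K_i\begin{bmatrix}\xi_i\\p_i\end{bmatrix}+\sum_{j=1}^qL_{ij}z_j.\tag{2}$$
This is a static state feedback. We call the controller *direct* if $H_i=I$ is prescribed. Designer $i$ then chooses the whole $i$th block row of the feedback gain, which is the setting of [2] with a complete control graph.

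### 2.4 Control Design Methods

A *design method of length $m$* has two phases. In the first, the subsystems speak according to a public schedule, each at most $m$ times. At each turn the speaker announces one real number, which is a continuous function of its own model and the earlier announcements. In the second, designer $i$ chooses $H_i$, $K_i$ and $L_{i1},\dots,L_{iq}$ as arbitrary functions of its own model and the transcript. Neither phase depends on $x_0$.

Continuity prevents a whole model from being packed into the digits of one number. It also gives the following lemma.

**Lemma 2.2.** *Let $q=2$ and fix the model of subsystem 1.*

*(a) Let the model of subsystem 2 depend continuously on a point $\Omega$ of the unit sphere of a normed space of finite dimension greater than $m$. For any method of length $m$, some pair $\Omega,-\Omega$ produces the same transcript.*

*(b) Two plants with the same transcript produce the same $x_1(1)$ from every initial state supported on $\xi_1$. For direct controllers this holds for every initial state.*

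**Proof:** The Borsuk–Ulam theorem states that a continuous map from such a sphere to $\mathbb R^m$ takes equal values at some antipodal pair [15]. Apply it to the announcements of subsystem 2. By induction on the turns, those of subsystem 1 then agree too. This proves (a). In (b), designer 1 chooses the same gains for both plants. The signal $z_2(0)$ is also the same, being zero in the first case and a subvector of $x_0$ in the second. ∎

### 2.5 Performance Metric

We use the normalized cost of [2],
$$J=\sum_{t\ge1}|x(t)|^2+\sum_{t\ge0}|u(t)|^2 .$$
For stabilizable $(A,B)$, let $X\ge I$ be the stabilizing solution of the Riccati equation
$$X=I+A^TXF,\qquad F=(I+BB^TX)^{-1}A.$$
The optimal control is $u^*(x)=-B^TXFx$, its closed-loop matrix is $F$, and its cost is $V(x_0)=x_0^T(X-I)x_0$.

**Definition 2.3** *(Competitive ratio).* For a given architecture, $r(\Gamma)$ is the supremum of $J/V(x_0)$ over all plants and initial states, when the controller is produced by the method $\Gamma$. We set $0/0=1$.

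**Lemma 2.4.** *Let $(A,B)$ be stabilizable and write $x^+=Ax+Bu$.*

*(a) If a feedback satisfies $|u-u^*(x)|^2_{I+B^TXB}\le\eta\,(|u|^2+|x^+|^2)$ for all $x$, with $\eta\le1/2$, then $J\le(1+2\eta)V(x_0)$.*

*(b) Every controller satisfies $J\ge V(x_0)+|x(1)-Fx_0|^2$.*

**Proof:** Completing the square gives
$$|u|^2+|x^+|^2+V(x^+)=V(x)+|u-u^*(x)|^2_{I+B^TXB}.$$
In (a), summing along the trajectory yields $(1-\eta)J\le V(x_0)$. For (b), use the identity at time zero, the inequality $X\ge I$, and the fact that the remaining cost is at least $V(x(1))$. ∎

### 2.6 Problem Formulation

We want to determine
$$r_k(m)=\sup_{\text{architectures of width}\ \le k}\ \ \inf_{\Gamma\text{ of length }m}\ r(\Gamma).$$
We write $r_k^{\rm dir}(m,n)$ for the same quantity when the controllers are direct and every subsystem has order at most $n$.

## 3 Interface Influence on Achievable Performance

In this section we find the shortest messages that are of any use in the worst case. Let $V_T(x_0)$ be the least cost subject to $x(T)=0$, so that $V_1$ is the deadbeat cost. The case $T=1$ of the next lemma is proved in [2]. The general case is in the spirit of the known contraction properties of the Riccati map [16].

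**Lemma 3.1.** *Under Assumption 2.1, $V_T\le\coth^2(T\theta)\,V$ for all $T\ge1$.*

**Proof:** See Appendix A. ∎

**Theorem 3.2.** *Let Assumption 2.1 hold and let $k\ge1$. Then*
$$r_k(m)=1+1/\epsilon^2\quad\text{if and only if}\quad m<k(k+1)/2 .$$
*Moreover, for every integer $T\ge0$, $r_k(m)\le\coth^2((T+1)\theta)$ whenever $m\ge kT(kT+1)/2$.*

**Proof:** *Upper bound.* Consider the problem that defines $V_{T+1}(x)$, with unknowns $x(1),\dots,x(T)$. Since $u_i(t)=B_i^{-1}(x_i(t+1)-[A]_ix(t))$, the cost of subsystem $i$ involves only $\xi_i$ and $p_i$. Minimizing it over $\xi_i(1),\dots,\xi_i(T)$ leaves a quadratic function of $p_i(1),\dots,p_i(T)$.

The Hessian of this function is a symmetric matrix of order at most $kT$, continuous in the local model. Subsystem $i$ announces it. The linear coefficient is a linear function of the current $(\xi_i,p_i)$, and we take it as $z_i$. Each subsystem can now minimize the sum of these functions over $p(1),\dots,p(T)$, recover its own $\xi_i(1)$, and apply its part of the first optimal input. This feedback has the form (2).

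The standard receding-horizon argument [17] applies. Since $V_{T+1}\le V_T$,
$$|u|^2+|x^+|^2+V_{T+1}(x^+)\le V_{T+1}(x).$$
Hence $J\le V_{T+1}(x_0)$, and Lemma 3.1 gives the bound. It equals $1+1/\epsilon^2$ for $T=0$ and is strictly smaller for $T=1$.

*Lower bound.* Let $m<k(k+1)/2$. With all vectors in $\mathbb R^k$, let subsystem 1 own $(\xi,p)$, and set
$$\xi^+=\epsilon u_\xi,\qquad p^+=\xi+\epsilon u_p,\qquad x_2^+=e^{\tau\Omega}p+\epsilon u_2 ,$$
where $\tau>0$, $\Omega=\Omega^T$ and $\|\Omega\|=1$. Suppose that a method of length $m$ has finite ratio $r$. For each $\tau$, Lemma 2.2 gives a pair $\pm\Omega$ with the same transcript. Exchanging the two if necessary, we have $\Omega v=v$ for a unit vector $v$. Start from $\xi=v$ with all other states zero. Both plants then reach the same $y=p(1)$.

For the plant $\Omega$,
$$J\ge|u_2(1)|^2+|x_2(2)|^2\ge e^{2\tau}(v^Ty)^2/a^2,$$
while $V\le V_1=1/\epsilon^2$. Therefore $|v^Ty|\le a\sqrt r\,e^{-\tau}/\epsilon$.

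For the plant $-\Omega$, we have $J\ge|u_p(0)|^2\ge(1-v^Ty)^2/\epsilon^2$. Steering to $p(1)=v/a^2$ and then applying deadbeat control shows that $V\le a^{-2}+e^{-2\tau}/\epsilon^2$. Letting $\tau\to\infty$ gives $r\ge a^2/\epsilon^2=1+1/\epsilon^2$. ∎

## 4 Message Length Influence on Achievable Performance

We now determine how fast the ratio approaches one. Put $M=(BB^T)^{-1}$ and $N=I+M+A^TMA$. As a function of the trajectory $w=(x(t))_{t\ge1}$, the cost is
$$J=|Ax_0|_M^2-2\langle f,w\rangle+\langle w,\mathcal Lw\rangle.\tag{3}$$
Here $f(1)=MAx_0$ and $f(t)=0$ for $t>1$. The operator $\mathcal L$ is symmetric and tridiagonal Toeplitz, with $\mathcal L(t,t)=N$ and $\mathcal L(t+1,t)=-MA$. The optimal trajectory solves $\mathcal Lw=f$.

Label the interior coordinates by $\circ$ and the boundary coordinates by $\partial$. Eliminating the former gives $\Sigma w_\partial=g$, where
$$\Sigma=\mathcal L_{\partial\partial}-\mathcal L_{\partial\circ}\mathcal L_{\circ\circ}^{-1}\mathcal L_{\circ\partial},\qquad g=f_\partial-\mathcal L_{\partial\circ}\mathcal L_{\circ\circ}^{-1}f_\circ .$$
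For an integer $D$, let $\hat g$ agree with $g$ for $t\le D$ and vanish afterwards. Given an approximation $\hat\Sigma=\Sigma+\Delta$, define
$$\hat w_\partial=\hat\Sigma^{-1}\hat g,\qquad \hat w_\circ=\mathcal L_{\circ\circ}^{-1}(f_\circ-\mathcal L_{\circ\partial}\hat w_\partial).\tag{4}$$
We state the next lemma for a general partitioned operator, because it is used again in Section 5.

**Lemma 4.1.** *Let $\mathcal L$ be symmetric and tridiagonal Toeplitz with $\|\mathcal L\|\le c_0$, and let $\mathcal L_{\circ\circ}^{-1}$ exist and decay with constant $c_0$. The following hold with $C$ depending only on $\theta$ and $c_0$.*

*(a) $\Sigma$ decays with constant $C$, and $\|\nabla\Sigma(s,t)\|\le Ce^{-\theta(s+t)}$.*

*(b) Suppose also that $\mathcal L^{-1}$ exists and decays with constant $c_0$, that $f$ is supported at $t=1$, and that*
$$\|\nabla\Delta(s,t)\|\le c_0\,e^{-\theta D-\theta|s+t-D|}\quad\text{for all }s,t.\tag{5}$$
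*If $D\ge C$, then $\hat\Sigma$ is invertible and $w=\mathcal L^{-1}f$ satisfies*
$$|\hat w(1)-w(1)|\le CD^2e^{-2\theta D}|f(1)|.$$

**Proof:** See Appendix B. ∎

The operator in (3) has no uniform bound, since $A$ is arbitrary. A change of coordinates removes this difficulty. Order the interior coordinates first, and write $N=R^TR$ with $R$ upper triangular.

**Lemma 4.2.** *Under Assumption 2.1, $\tilde{\mathcal L}=R^{-T}\mathcal LR^{-1}$ has norm at most $2$, and both $\tilde{\mathcal L}^{-1}$ and $\tilde{\mathcal L}_{\circ\circ}^{-1}$ exist and decay with a constant that depends only on $\theta$.*

**Proof:** See Appendix C. ∎

### 4.1 First case: locally designed measurements

The lower bound rests on the following family of plants. Let
$$\mathcal T_D=\{(s,t):1\le s<t,\ s+t\le D\},\qquad|\mathcal T_D|=\lfloor(D-1)^2/4\rfloor .$$

**Lemma 4.3.** *Let $k\ge1$ and $D\ge3$. There is a two-subsystem architecture of width $k$ with a family of plants that depends continuously on $\Omega=(\Omega_{st})_{(s,t)\in\mathcal T_D}$, where $\Omega_{st}\in\mathbb R^{k\times k}$ and $\|\Omega_{st}\|\le1$. These plants have $B=\epsilon I$, $\|A\|\le C$ and a common subsystem 1. The submatrix $F_1$ of $F$ that maps $\xi_1$ to $x_1$ satisfies*
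$$\|F_1(\Omega)-F_1(\Omega')\|\ge cD^{-4}\max_{(s,t)\in\mathcal T_D}e^{-2\theta(s+t)}\|\Omega_{st}-\Omega'_{st}\|.\tag{6}$$

**Proof:** See Appendix D. ∎

We can now prove the main result.

**Theorem 4.4.** *Under Assumption 2.1, for all $k\ge1$ and $m\ge0$,*
$$\ln\big(r_k(m)-1\big)=-\frac{8\theta\sqrt m}{k}+O\big(\ln(2+m/k^2)\big).$$

**Proof:** *Upper bound.* Put $D=\lfloor2\sqrt m/k\rfloor$. For bounded $D$ the deadbeat strategy suffices, so assume that $D\ge C$.

The cost (3) is a sum of local costs, and $\xi_i$ appears only in the $i$th of them. Hence
$$\Sigma=\sum_iS_i^TQ_iS_i,\qquad g=\sum_iS_i^Tg_i ,$$
where $Q_i$ and $g_i$ result from eliminating $\xi_i$ from the $i$th cost. The operator $Q_i$ is symmetric and its blocks have order at most $k$. It depends continuously on the local model, because the Hessian being inverted is at least $I$. The sequence $g_i$ is a locally known linear function of the current $(\xi_i,p_i)$.

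Subsystem $i$ announces
$$\nabla Q_i(s,t)\qquad\text{for }s\le t,\quad s+t\le D.$$
There are $\lfloor D^2/4\rfloor$ such pairs, so this takes at most $m$ numbers. Define the symmetric operator $\hat Q_i$ by (1), with the displacement set to zero for $s+t>D$, and put $\hat\Sigma=\sum_iS_i^T\hat Q_iS_i$.

At each sample, subsystem $i$ broadcasts $z_i=(g_i(1),\dots,g_i(D))$. From (4) it computes $\hat w_\partial$ and its own part of $\hat w_\circ$. It then applies the input that moves $x_i$ to the corresponding part of $\hat w(1)$. This is a fixed linear map of the form (2), and it gives $x^+=\hat w(1)$.

To estimate the error, change variables from $w$ to $Rw$. Since $R$ is block upper triangular, this replaces $\Sigma$ by $R_{\partial\partial}^{-T}\Sigma R_{\partial\partial}^{-1}$ and $g$ by $R_{\partial\partial}^{-T}g$. Both truncations act only on time indices, so they commute with this change. Thus $R\hat w$ is the approximation (4) for $\tilde{\mathcal L}$ and $R^{-T}f$.

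In the new variables, $\nabla\Delta$ vanishes for $s+t\le D$ and equals $-\nabla\Sigma$ otherwise. So (5) holds by Lemmas 4.2 and 4.1(a). Also $|R^{-T}f(1)|\le|Ax|_M$, because $N\ge M$. Lemma 4.1(b) gives
$$|x^+-Fx|_N\le CD^2e^{-2\theta D}|Ax|_M .$$
Comparison with the deadbeat cost shows that $X\le I+A^TMA$. Therefore
$$|u-u^*(x)|^2_{I+B^TXB}=|x^+-Fx|^2_{M+X}\le|x^+-Fx|_N^2 .$$
Finally,
$$|Ax|_M^2=|B^{-1}x^+-u|^2\le(1+\epsilon^{-2})(|u|^2+|x^+|^2).$$
Lemma 2.4(a) now yields
$$r_k(m)\le1+CD^4e^{-4\theta D}.\tag{7}$$

*Lower bound.* Put $D=\lceil2\sqrt m/k\rceil+3$, so that $k^2|\mathcal T_D|>m$. Take the plants of Lemma 4.3 on the sphere $\max\|\Omega_{st}\|=1$. By Lemma 2.2(a), any method $\Gamma$ of length $m$ has the same transcript on some pair $\pm\Omega$.

By (6), there is a unit initial state supported on $\xi_1$ for which the two optimal values of $x_1(1)$ differ by at least $cD^{-4}e^{-2\theta D}$. The method produces the same $x_1(1)$ for both plants, so on one of them it errs by at least half this amount. Since $V(x_0)\le\|A\|^2/\epsilon^2\le C$, Lemma 2.4(b) gives
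$$r(\Gamma)\ge1+cD^{-8}e^{-4\theta D}.\tag{8}$$
In both (7) and (8) we have $D=2\sqrt m/k+O(1)$, which proves the theorem. ∎

**Remark 4.5.** The lower bound concerns only the first control move. It therefore also holds for dynamic linear controllers that start at rest and exchange signals once per sample. It allows signals $z_i$ of any dimension, whereas the upper bound uses dimension at most $2\sqrt m$.

**Remark 4.6.** Steady-state data about an interface are not enough for optimal design. In Appendix D, take $D\ge5$ and let only $\Omega_{12}$ and $\Omega_{23}$ be nonzero, with $h_{12}\Omega_{12}+h_{23}\Omega_{23}=0$. The operators $Q_2(\Omega)$ and $Q_2(-\Omega)$ then agree except in the blocks $(1,2)$ and $(2,1)$. Yet (6) shows that the two plants require different gains in subsystem 1.

### 4.2 Second case: direct controllers

A designer of a direct controller must also learn in which directions the other subsystems' states matter. This changes the law.

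**Lemma 4.7.** *Let $k,D\ge1$ and $n'=n-k(D+2)\ge1$. There is a two-subsystem architecture of width $k$ and orders at most $n$, with a family of plants that depends continuously on $\Omega\in\mathbb R^{kD\times n'}$, $\|\Omega\|=1$. These plants have $B=\epsilon I$, $\|A\|\le C$ and a common subsystem 1, and*
$$\|[F(\Omega)]_1-[F(-\Omega)]_1\|\ge ce^{-2\theta D}.$$

**Proof:** See Appendix E. ∎

**Theorem 4.8.** *Let Assumption 2.1 hold, put $\mu=m/(kn)$, and suppose that $n\ge k(\mu+4)^2$. Then*
$$\ln\big(r_k^{\rm dir}(m,n)-1\big)=-4\theta\mu+O\big(\ln(2+\mu)\big).$$

**Proof:** For the upper bound we may assume that $\mu\ge C$. Use the method of Theorem 4.4 with $D=\lfloor\mu\rfloor-1$, and let each subsystem also announce its matrix $H_i$, which is continuous in its model. Every designer can then form its whole block row of the gain. The length is at most
$$kD(n+k)+k^2D^2/4\le kn(D+1)\le m,$$
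and the ratio obeys the bound in (7).

For the lower bound take $D=\lfloor\mu\rfloor+2$. Then $kD(D+2)\le n$, so $kDn'\ge k(D-1)n>m$. Lemmas 4.7, 2.2 and 2.4(b) give $r(\Gamma)\ge1+ce^{-4\theta D}$, exactly as in the derivation of (8). ∎

**Remark 4.9.** A model of order $n$ has about $n^2$ parameters in $A_{ii}$ alone. For fixed $k$, $\theta$ and a fixed small tolerance, direct controllers need a disclosure that is linear in $n$. With locally designed measurements, the disclosure does not grow with $n$ at all.

## 5 Extensions to Under-Actuated Subsystems

We now drop Assumption 2.1 and allow $B_i$ to have any number of columns. The parameter $\theta$ becomes a closed-loop decay rate. Constants in this section and in Appendix F may depend on $\theta$ and $\kappa$.

**Definition 5.1.** A pair $(A,B)$ is *$(\theta,\kappa)$-regular* if it is stabilizable and
$$\|A\|,\ \|B\|,\ \|X\|\le\kappa,\qquad\|F^t\|\le\kappa e^{-\theta t}\quad(t\ge0).$$
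A network is $(\theta,\kappa)$-regular if $(A,B)$ and all pairs $(A_{ii},B_i)$ are, and each state belongs to at most $\kappa$ interfaces.

Let $r_k^{\rm reg}(m)$ be the analogue of $r_k(m)$ for these networks. Let $r_k^{\rm bit}(b)$ be the corresponding quantity when each subsystem announces at most $b$ bits, which may be arbitrary functions of its model and the earlier announcements.

Write $p=\Pi x$ and $A=A_d+E\Pi$, where $A_d=\operatorname{diag}(A_{ii})$. Treat $p$ as a separate unknown and introduce multipliers $\lambda$ and $\nu$. The optimality conditions are, for $t\ge1$,
$$\begin{aligned}
x(t)-\lambda(t)+A_d^T\lambda(t+1)+\Pi^T\nu(t)&=0,\\
-x(t)+A_dx(t-1)-BB^T\lambda(t)+Ep(t-1)&=0,\\
E^T\lambda(t+1)-\nu(t)&=0,\\
\Pi x(t)-p(t)&=0.
\end{aligned}\tag{9}$$
Moving the time-zero terms to the right gives $\mathcal Lw=f$, where $w=(x,\lambda,p,\nu)$ and the only nonzero sample of $f$ is $f(1)=(0,-Ax_0,0,0)$. This $\mathcal L$ is symmetric and tridiagonal Toeplitz. We label $(x,\lambda)$ by $\circ$ and $(p,\nu)$ by $\partial$.

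**Lemma 5.2.** *For a $(\theta,\kappa)$-regular network, $\|\mathcal L\|\le C$, and both $\mathcal L^{-1}$ and $\mathcal L_{\circ\circ}^{-1}$ exist and decay with constant $C$. The solution of $\mathcal Lw=f$ satisfies $u^*(x_0)=-B^T\lambda(1)$.*

**Proof:** See Appendix F. ∎

**Theorem 5.3.** *For each $\theta>0$ there is $\kappa_0$ such that the following holds for $(\theta,\kappa)$-regular networks with $\kappa\ge\kappa_0$. For all $k\ge1$ and $m,b\ge Ck^2$,*
$$\ln\big(r^{\rm reg}_k(m)-1\big)=-\frac{8\theta\sqrt m}{k}+O\big(\ln(2+m/k^2)\big),$$
$$\ln\big(r^{\rm bit}_k(b)-1\big)=-\Big(\frac{384\,\theta^2\,b\ln2}{k^2}\Big)^{1/3}+O\big(\ln(2+b/k^2)\big).$$

**Proof:** *Upper bounds.* The operator $\mathcal L_{\circ\circ}$ is a direct sum over the subsystems, and $\mathcal L_{\partial\partial}$ is public. In (9), the variables $(x_i,\lambda_i)$ are coupled only to the entries of $p$ indexed by $\mathcal N_i$ and the entries of $\nu$ indexed by $\mathcal N\cap\mathcal I_i$. Let $\bar S_i$ select these entries, of which there are at most $k$. Then
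$$\Sigma=\mathcal L_{\partial\partial}+\sum_i\bar S_i^TQ_i\bar S_i,\qquad g=\sum_i\bar S_i^Tg_i,\qquad\sum_i\bar S_i^T\bar S_i\le\kappa I.$$
Here $Q_i$ is the Schur complement of the local part of $\mathcal L$, taken with a zero $\partial\partial$ block. It is continuous in the local model, and Lemma 4.1(a) gives $\|\nabla Q_i(s,t)\|\le Ce^{-\theta(s+t)}$. The sequence $g_i$ is a locally known linear function of $[A]_ix$.

Use the announcements and signals of Theorem 4.4, and apply $u_i=-B_i^T\hat\lambda_i(1)$. Condition (5) holds, so Lemmas 5.2 and 4.1(b) give
$$|u-u^*(x)|\le CD^2e^{-2\theta D}|Ax|.$$
Since $|Ax|^2\le(1+\kappa^2)(|u|^2+|x^+|^2)$, Lemma 2.4(a) yields the bound in (7).

For bits, round each announced block to accuracy $e^{-\theta(2D-s-t)}$ in operator norm, keeping the blocks with $s=t$ symmetric. Condition (5) still holds, because $\sum_i\bar S_i^T\bar S_i\le\kappa I$. By the volume bound for coverings, each block needs at most $(Ce^{2\theta(D-s-t)})^{k^2}$ values. The logarithm of the number of messages is thus at most
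$$k^2\sum_{d=2}^D\lfloor d/2\rfloor\big(2\theta(D-d)+C\big)=k^2\big(\theta D^3/6+O(D^2)\big).$$
So the bound in (7) holds with
$$D=\big(6b\ln2/(\theta k^2)\big)^{1/3}+O(1).\tag{10}$$

*Lower bounds.* The plants of Lemma 4.3, with $\epsilon=\sinh\theta$, are $(\theta,\kappa_0)$-regular for some $\kappa_0$ that depends only on $\theta$. Indeed, $X\le I+A^TA/\epsilon^2$. Moreover, with $\mathcal L$ as in (3), $F^t=\mathcal L^{-1}(t,1)MA$ for $t\ge1$, and this decays at the required rate by Lemma 4.2. The same argument applies to each $(A_{ii},\epsilon I)$. Hence (8) proves the lower bound for real messages.

For bits, let each $\Omega_{st}$ range over a maximal $e^{-2\theta(D-s-t)}$-separated subset of the unit ball. By volume comparison, this subset has at least $e^{2\theta k^2(D-s-t)}$ points. The logarithm of the number of plants is therefore at least
$$2\theta k^2\sum_{d=3}^D\lfloor(d-1)/2\rfloor(D-d)=k^2\big(\theta D^3/6+O(D^2)\big).$$
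This exceeds $b\ln2$ for some $D$ that satisfies (10). Two of the plants then share the announcements of subsystem 2, and hence the transcript. By (6), their matrices $F_1$ differ by at least $cD^{-4}e^{-2\theta D}$, so (8) follows as before. Substituting (10) into (7) and (8) completes the proof. ∎

## 6 Conclusion

We determined, up to a logarithmic term in the exponent, the worst-case trade-off between disclosed model information and closed-loop performance for static linear control of fully-actuated networks and of regular under-actuated networks. When subsystems design their own measurement signals, the leading term depends only on the interface width and on $\theta$. Our constants are not uniform as $\theta\to0$, so the best ratio for weak actuation and moderate message length remains open. Controllers that exchange signals several times per sample, and continuous-time plants, are also left for future work.

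## References

[1] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Transactions on Automatic Control*, vol. 55, no. 9, pp. 2085–2093, 2010.

[2] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, vol. 49, 2013. arXiv:1112.3839.

[3] F. Farokhi, C. Langbort, and K. H. Johansson, "Decentralized disturbance accommodation with limited plant model information," arXiv:1112.5032.

[4] T. Tanaka and C. Langbort, "Communication complexity in the distributed design of linear quadratic optimal controllers," in *IEEE Conference on Decision and Control*, 2008.

[5] F. Farokhi and K. H. Johansson, "Adaptive control design under structured model information limitation: A cost-biased maximum-likelihood approach," *Systems & Control Letters*, vol. 75, pp. 8–13, 2015.

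[6] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM Journal on Control and Optimization*, vol. 61, no. 3, pp. 1113–1135, 2023.

[7] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[8] S. Massei and L. Saluzzi, "On the data-sparsity of the solution of Riccati equations with applications to feedback control," arXiv:2408.16569, 2024.

[9] G. Zames and J. G. Owen, "A note on metric dimension and feedback in discrete time," *IEEE Transactions on Automatic Control*, vol. 38, 1993.

[10] C. Hutter, R. Gül, and H. Bölcskei, "Metric entropy limits on recurrent neural network learning of linear dynamical systems," arXiv:2105.02556, 2021.

[11] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.

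[12] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Mathematics of Computation*, vol. 43, 1984.

[13] T. Kailath, S.-Y. Kung, and M. Morf, "Displacement ranks of matrices and linear equations," *Journal of Mathematical Analysis and Applications*, vol. 68, 1979.

[14] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.

[15] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[16] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM Journal on Control and Optimization*, vol. 31, 1993.

[17] S. S. Keerthi and E. G. Gilbert, "Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations," *Journal of Optimization Theory and Applications*, vol. 57, 1988.

[18] P. R. Halmos, "Normal dilations and extensions of operators," *Summa Brasiliensis Mathematicae*, vol. 2, 1950.

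## Appendix A. Proof of Lemma 3.1

Put $\tilde A=B^{-1}AB$ and $\varphi(y)=y/(1+y)$. The function $\varphi$ is operator monotone, since $\varphi(Y)=I-(I+Y)^{-1}$. Dynamic programming gives $V_T(x)=|B^{-1}Ax|^2_{P_T}$ and $V(x)=|B^{-1}Ax|_P^2$, where
$$P_1=I,\qquad P_{T+1}=\varphi(B^TB+\tilde A^TP_T\tilde A),\qquad P=\varphi(Y),\qquad Y=B^TB+\tilde A^TP\tilde A .$$
Since $Y\ge\epsilon^2I$, we have $P_1\le\coth^2(\theta)P$.

Suppose that $P_T\le\rho P$ with $\rho=\coth^2(T\theta)$. Then
$$P_{T+1}\le\varphi\big(\rho Y-(\rho-1)\epsilon^2I\big),$$
and the right-hand side commutes with $Y$. For an eigenvalue $\epsilon^2+y$ of $Y$, where $y\ge0$,
$$\frac{\varphi(\epsilon^2+\rho y)}{\varphi(\epsilon^2+y)}-1=\frac{(\rho-1)y}{(a^2+\rho y)(y+\epsilon^2)}\le\frac{\rho-1}{(a+\epsilon\sqrt\rho)^2}=\frac1{\sinh^2((T+1)\theta)} .$$
The inequality is Cauchy–Schwarz. Hence $P_{T+1}\le\coth^2((T+1)\theta)P$, and the lemma follows by induction. ∎

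## Appendix B. Proof of Lemma 4.1

(a) The operator $\Sigma$ decays because $G=\mathcal L_{\circ\circ}^{-1}$ decays and the other factors are tridiagonal. By the Toeplitz property, the shifted column $s\mapsto G(s+1,t+1)$ solves the same equation as $s\mapsto G(s,t)$, with an extra source $-\mathcal L_{\circ\circ}(2,1)G(1,t+1)$ at time one. Thus
$$\nabla G(s+1,t+1)=-G(s,1)\,\mathcal L_{\circ\circ}(2,1)\,G(1,t+1),$$
which has norm at most $Ce^{-\theta(s+t)}$. For $s,t\ge3$,
$$\nabla\Sigma(s,t)=-\sum_{|s'-s|\le1,\ |t'-t|\le1}\mathcal L_{\partial\circ}(s,s')\,\nabla G(s',t')\,\mathcal L_{\circ\partial}(t',t),$$
and the claim follows. If $\min(s,t)\le2$, then $|s-t|\ge s+t-4$, so the claim follows from the decay of $\Sigma$.

(b) Assume that $|f(1)|=1$. By (1), $\Delta$ is a sum of operators, each of which repeats one block $\nabla\Delta(s,t)$ along a half-diagonal and has norm $\|\nabla\Delta(s,t)\|$. There are $d-1$ pairs with $s+t=d$. So (5) gives
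$$\|\Delta\|\le Ce^{-\theta D}\sum_{d\ge2}d\,e^{-\theta|d-D|}\le CDe^{-\theta D}.$$
Summing a geometric series along each half-diagonal also gives
$$\sum_{s,t}e^{-\theta(s+t)}\|\Delta(s,t)\|\le Ce^{-\theta D}\sum_{d\ge2}d\,e^{-\theta d-\theta|d-D|}\le CD^2e^{-2\theta D}.\tag{11}$$

Extend $\Delta$ and $\zeta=\hat g-g$ by zero to the $\circ$ coordinates. Decay implies $\|\mathcal L^{-1}\|\le C$, so for $D\ge C$ the operator $\mathcal L+\Delta$ has an inverse of norm at most $C$. Its Schur complement $\hat\Sigma$ is then invertible, and (4) is equivalent to $(\mathcal L+\Delta)\hat w=f+\zeta$. With $v=\zeta-\Delta w$,
$$\hat w-w=\mathcal L^{-1}v-\mathcal L^{-1}\Delta(\mathcal L+\Delta)^{-1}v .$$

We have $|w(t)|,|g(t)|\le Ce^{-\theta t}$, and $\zeta$ vanishes for $t\le D$. Hence $\|v\|\le CDe^{-\theta D}$, and the second term has norm at most $CD^2e^{-2\theta D}$. At time one, the first term is bounded by
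$$C\sum_{t>D}e^{-2\theta t}+C\sum_{s,t}e^{-\theta(s+t)}\|\Delta(s,t)\|,$$
and (11) finishes the proof. ∎

## Appendix C. Proof of Lemma 4.2

Since $\epsilon^2M\le I$, we have $a^2M\le I+M$. Therefore
$$2\Big|\sum_{t\ge1}x(t+1)^TMAx(t)\Big|\le\sum_{t\ge1}\Big(a|x(t)|_M^2+\frac1a|Ax(t)|_M^2\Big)\le\frac1a\sum_{t\ge1}|x(t)|_N^2 .$$
So $\tilde{\mathcal L}=I-W/a$, where $W$ is symmetric and tridiagonal with $\|W\|\le1$. Following the polynomial approximation argument of [12], expand in Chebyshev polynomials $T_j$:
$$(I-W/a)^{-1}=\coth\theta\,\Big(I+2\sum_{j\ge1}e^{-j\theta}T_j(W)\Big).$$
Each $T_j(W)$ has norm at most one, and its $(s,t)$ block vanishes for $j<|s-t|$. This proves the decay of $\tilde{\mathcal L}^{-1}$. The same argument applies to $\tilde{\mathcal L}_{\circ\circ}=I-W_{\circ\circ}/a$. ∎

## Appendix D. Proof of Lemma 4.3

Every node below is a vector in $\mathbb R^k$ with its own input, which enters with gain $\epsilon$. We list only the uncontrolled part of each update. We first construct the two subsystems and then compare the optimal gains.

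*Step 1: Subsystem 1.* This is a chain $\alpha_0=p,\alpha_1,\dots,\alpha_L$ with $L=2D$ and
$$\alpha_j^+=a\alpha_{j+1}\quad(j<L),\qquad\alpha_L^+=0 .$$
Its cost splits into independent paths in space and time, one ending at each $p(t)$. So $Q_1$ is diagonal in time, and the paths with $t>L$ do not involve the initial state.

For $t\le L$ put $y_l=\alpha_{t-l}(l)$, so that $y_0=\alpha_t(0)$ and $y_t=p(t)$. The cost of this path, multiplied by $\epsilon^2$, is
$$\sum_{l=1}^t\big(\epsilon^2|y_l|^2+|y_l-ay_{l-1}|^2\big).$$
With both ends fixed, the minimizer satisfies $y_{l-1}+y_{l+1}=2ay_l$, and hence
$$y_l=\frac{\sinh((t-l)\theta)\,y_0+\sinh(l\theta)\,y_t}{\sinh(t\theta)} .$$
Put
$$\sigma_t=\epsilon/\sinh(t\theta)\ge2\epsilon e^{-\theta t},\qquad\pi_t=a\epsilon\coth(t\theta)\in[a\epsilon,a^2].$$
Up to a term independent of $p$, the minimum is
$$\pi_t|p(t)|^2-2a\sigma_t\,\alpha_t(0)^Tp(t),\tag{12}$$
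and the minimizer has
$$\alpha_{t-1}(1)=\sigma_t\,p(t)+\frac{\sinh((t-1)\theta)}{\sinh(t\theta)}\,\alpha_t(0).\tag{13}$$

*Step 2: Subsystem 2.* This subsystem has one separate component for each $(s,t)\in\mathcal T_D$. The component has nodes $\beta_j$, $-s\le j\le t$, which form two chains leaving a common root $\beta_0$. For $j\ne0$, let $j^-$ be the neighbor of $j$ closer to $0$. Set
$$\beta_0^+=0,\qquad\beta_j^+=a\beta_{j^-}\quad(j\ne0),$$
and add $p/D$ to the update of $\beta_{-s}$ and $\Omega_{st}p/D$ to the update of $\beta_t$. The internal dynamics have norm at most $\sqrt2a$. The coupling matrix has squared norm at most $2|\mathcal T_D|/D^2\le1/2$. Thus $\|A\|\le C$, and the width is $k$.

Start this subsystem from rest, with $p(0)=0$. The cost of a component splits into paths $b_j=\beta_j(\tau+|j|)$ indexed by the integers $\tau$, where nodes at times $\le0$ are zero. If $\tau\le0$, the root is zero and the two chains decouple. Such paths contribute only terms that are diagonal in time and even in $\Omega$.

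If $\tau\ge1$, the two leaves receive
$$d=p(\tau+s-1)/D,\qquad d'=\Omega_{st}\,p(\tau+t-1)/D.$$
Multiply the cost by $\epsilon^2$. Minimizing over the leaves replaces their terms by
$$\frac{\epsilon^2}{a^2}\big(|ab_{-s+1}+d|^2+|ab_{t-1}+d'|^2\big).$$
The quadratic form in the remaining $\ell=s+t-1$ nodes has matrix $H\otimes I_k$. Here $H>0$ is tridiagonal with off-diagonal entries $-a$. Its diagonal entries are at most $3a^2$ at the root and at most $2a^2$ elsewhere.

The tridiagonal determinant of order $l$ with diagonal $2a^2$ and off-diagonal $-a$ equals $\delta_l=a^l\sinh((l+1)\theta)/\epsilon$. Determinants are monotone on positive definite matrices, so
$$\det H\le\delta_\ell+a^2\delta_{s-1}\delta_{t-1}\le Ca^\ell e^{\theta\ell},\qquad(H^{-1})_{1\ell}=\frac{a^{\ell-1}}{\det H}\ge ce^{-\theta(s+t)} .$$
Minimize over these nodes and divide by $\epsilon^2$. The result consists of multiples of $|d|^2$ and $|d'|^2$ and the cross term $-2h_{st}\,d^Td'$, where
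$$h_{st}=(\epsilon/a)^2(H^{-1})_{1\ell}\ge ce^{-\theta(s+t)}$$
does not depend on $\Omega$. As $\tau$ ranges over the positive integers, the cross terms fill the half-diagonal that starts at $(s,t)$. Hence $\Sigma_\Omega=Q_1+Q_2(\Omega)$ satisfies
$$\nabla\Sigma_\Omega(s,t)=-h_{st}D^{-2}\,\Omega_{st}\qquad\text{for }(s,t)\in\mathcal T_D,\tag{14}$$
and $\Sigma_\Omega(s,t)=0$ for $|s-t|>D$. Since $\|R\|\le C$ for these plants, Lemmas 4.2 and 4.1(a) show that $\Sigma_\Omega$ decays with constant $C$.

*Step 3: Sensitivity.* Let the initial state be supported on $\xi_1=(\alpha_1,\dots,\alpha_L)$. By (12), the optimal boundary trajectory is $\Sigma_\Omega^{-1}g$, where $g(t)=a\epsilon^{-2}\sigma_t\alpha_t(0)$ for $t\le L$ and $g(t)=0$ afterwards.

Put $Y=\Sigma_{\Omega'}^{-1}-\Sigma_\Omega^{-1}$ and $\eta=\|F_1(\Omega')-F_1(\Omega)\|$. By (13), the block of $F_1(\Omega')-F_1(\Omega)$ from $\alpha_t$ to $\alpha_{s-1}$ is $a\epsilon^{-2}\sigma_s\sigma_tY(s,t)$. Therefore
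$$\|Y(s,t)\|\le C\eta\,e^{\theta(s+t)}\qquad(s,t\le2D).$$
Now $\Sigma_\Omega-\Sigma_{\Omega'}=\Sigma_\Omega Y\Sigma_{\Omega'}$. For $s,t\le D$, the band structure and the decay give
$$\|(\Sigma_\Omega-\Sigma_{\Omega'})(s,t)\|\le C\eta\sum_{s',t'\le2D}e^{\theta(s'-|s-s'|)}\,e^{\theta(t'-|t-t'|)}\le C\eta D^2e^{\theta(s+t)} .$$
The same bound, with a larger constant, holds for the displacement. Comparing it with (14) yields
$$e^{-2\theta(s+t)}\|\Omega_{st}-\Omega'_{st}\|\le CD^4\eta,$$
which is (6). ∎

## Appendix E. Proof of Lemma 4.7

Let subsystem 1 be the chain of Appendix D with $L=D$. Subsystem 2 consists of an identical chain $\beta_0,\dots,\beta_D$, a node $\beta_*$ with $\beta_*^+=\beta_0+p$, and a vector $\omega\in\mathbb R^{n'}$ with $\omega^+=0$. Every state has its own input with gain $\epsilon$.

Let only $\beta=(\beta_1,\dots,\beta_D)$ and $\omega$ be nonzero initially, and put $\rho=\epsilon^2/a^2$. Eliminating $\beta_*(t+1)$ contributes $\rho|p(t)+\beta_0(t)|^2$ to $\epsilon^2J$. Applying (12) to both chains gives, for $t\le D$, the optimality conditions
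$$(\pi_t+\rho)p(t)+\rho\beta_0(t)=0,\qquad\rho p(t)+(\pi_t+\rho)\beta_0(t)=a\sigma_t\beta_t(0).$$
With (13), we obtain
$$\alpha_{t-1}(1)=-\frac{a\rho\,\sigma_t^2}{\pi_t(\pi_t+2\rho)}\,\beta_t(0).$$
Thus the optimal $x_1(1)$ equals $F^0\beta(0)$ for a fixed matrix $F^0$ with $|F^0v|\ge ce^{-2\theta D}|v|$ for all $v$.

Now present subsystem 2 in coordinates $(\beta',\omega')$ given by the orthogonal dilation [18]
$$\begin{bmatrix}\beta\\\omega\end{bmatrix}=\begin{bmatrix}(I-\Omega\Omega^T)^{1/2}&\Omega\\-\Omega^T&(I-\Omega^T\Omega)^{1/2}\end{bmatrix}\begin{bmatrix}\beta'\\\omega'\end{bmatrix},$$
and rotate the inputs in the same way. This preserves the cost, the architecture, $\|A\|$ and $B=\epsilon I$, and the resulting model is continuous in $\Omega$. The block of $F(\Omega)$ from $\omega'$ to $x_1$ is $F^0\Omega$. For $\pm\Omega$ these blocks differ by $2F^0\Omega$, whose norm is at least $ce^{-2\theta D}$. ∎

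## Appendix F. Proof of Lemma 5.2

The norm bound follows from $\|E\|\le2\kappa$. For a regular pair $(A,B)$, let $\mathcal K(A,B)$ map $(x,\lambda)$ to $(\phi,\psi)$, where $x(0)=0$ and
$$\phi(t)=x(t)-\lambda(t)+A^T\lambda(t+1),\qquad\psi(t)=-x(t)+Ax(t-1)-BB^T\lambda(t).$$
Put $Y=(I+BB^TX)^{-1}=X^{-1}(X^{-1}+BB^T)^{-1}$, so that $\|Y\|\le\kappa$. Substitute $\lambda=Xx+h$. By the Riccati equation, the system becomes
$$\begin{aligned}h(t)&=F^Th(t+1)-F^TX\psi(t+1)-\phi(t),\\x(t)&=Fx(t-1)-Y\big(BB^Th(t)+\psi(t)\big).\end{aligned}\tag{15}$$

Since $F$ is stable, (15) has a unique square-summable solution for each square-summable $(\phi,\psi)$. For a unit source at time $t$, we have $|h(j)|\le Ce^{-\theta(t-j)}$ for $j\le t$, and $h(j)=0$ afterwards. Hence
$$|x(s)|\le C\sum_{j\le\min(s,t)}e^{-\theta(s+t-2j)}\le Ce^{-\theta|s-t|}.$$
So $\mathcal K(A,B)^{-1}$ exists and decays with constant $C$. The same holds for the inverse of $\mathcal L_{\circ\circ}=\bigoplus_i\mathcal K(A_{ii},B_i)$.

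The block $Z=\mathcal L_{\partial\partial}$ is a constant orthogonal matrix with $Z^{-1}=Z$. Eliminating $(p,\nu)$ from (9) leaves $\mathcal K(A,B)$. Therefore
$$\mathcal L^{-1}=\begin{bmatrix}0&0\\0&Z\end{bmatrix}+\begin{bmatrix}I\\-Z\mathcal L_{\partial\circ}\end{bmatrix}\mathcal K(A,B)^{-1}\begin{bmatrix}I&-\mathcal L_{\circ\partial}Z\end{bmatrix},$$
which decays because the outer factors are bounded and tridiagonal.

Finally, let $\phi=0$ and let $\psi$ be supported at time one with $\psi(1)=-Ax_0$. Then (15) gives $h=0$ and $x(1)=Fx_0$. Thus $-B^T\lambda(1)=-B^TXFx_0=u^*(x_0)$. ∎
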